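# A damped interior point algorithm with additive arithmetic complexity for smooth and Lipschitz convex programming

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the minimization of a convex function $f$ over a bounded polyhedron $\{x\in\mathbb R^n \mid Ax=b,\ x\ge0\}$ with a known strictly feasible point. To reach accuracy $\varepsilon$, optimal first-order methods use $T=O(\varepsilon^{-1/2})$ gradients if $\nabla f$ is Lipschitz and $T=O(\varepsilon^{-2})$ subgradients if $f$ is Lipschitz. They also use $T$ projections, each of which is a quadratic program. Given the Lipschitz constants, our deterministic interior point algorithm uses $O(T+\ell)$ gradients and
$$O(n^{2.38}\ell+n^2T)$$
operations on real numbers, where $\ell$ is logarithmic in $1/\varepsilon$ and in the scale of the problem. Up to the rounding of the exponent, this is the best known cost of one dense linear program plus one matrix–vector product per gradient. No self-concordance condition on $f$ and no condition number of $A$ is involved. If $Q\preceq\nabla^2f\preceq\kappa Q$ for a known positive semidefinite $Q$, the cost is $O(n^{2.38}\ell^2+n^2\sqrt\kappa\,\ell)$. The first bound also holds for weak solutions of Lipschitz monotone variational inequalities, with $T=O(\varepsilon^{-1})$.

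*AMS Subject Classification:* Primary 90C25; Secondary 90C51, 68Q25.

*Keywords:* Interior point methods; Convex programming; Arithmetic complexity; Accelerated gradient methods; Partial updating; Monotone variational inequalities

## 1. Introduction

Beginning with Karmarkar [14], interior point methods have steadily lowered the arithmetic cost of linear programming. A dense linear program in $n$ variables can now be solved in $O(n^{2.38})$ operations, up to a factor logarithmic in the accuracy [4, 6]. The same technique has been extended to separable and to quadratic objectives [10, 19]. Much less is known about the problem
$$(\mathrm P)\qquad \min\{f(x)\mid Ax=b,\ x\ge0\}$$
when $f$ is a nonseparable convex function known only through its derivatives. The methods whose guarantees do not involve a condition measure of the constraints fall mainly into four groups.

(a) *Polynomial interior point methods* (e.g., [24, 28, 29]). They require the variation of $\nabla^2f$ to be tied to the barrier, by self-concordance or a scaled Lipschitz condition.

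(b) *Interior point methods for general smooth functions.* Monteiro [23] proved that a class of primal–dual potential reduction algorithms converges for every convex $f\in C^2$, but gave no bound on the work. For functions with Lipschitz first and second derivatives, Hamad and Hinder [11] recently obtained $\tilde O(\varepsilon^{-2/3})$ Newton iterations, allowing nonlinear constraints as well.

(c) *Projected first-order methods* (e.g., [15, 27]). Their number $T$ of gradient evaluations has the optimal dimension-free order [26]. If each projection is computed by the fastest interior point method, they use about $n^{2.38}T$ operations.

(d) *Cutting plane methods* [12, 18]. They apply to every convex function and use about $n$ gradients and $n^3$ operations.

Thus, outside group (a), the best bounds we know of are either cubic or the *product* of the cost of a linear program and the first-order complexity of $f$. We show that the product can be replaced by a *sum*.

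Suppose that the feasible set is bounded, a strictly feasible point is given, and $f$ or $\nabla f$ is Lipschitz on $\mathbb R^n$ with a known constant. Then (P) can be solved to accuracy $\varepsilon$ with $O(T+\ell)$ gradients and $O(n^{2.38}\ell+n^2T)$ operations, where $\ell$ is a logarithmic factor (Theorem 2.1). Ignoring logarithms, this improves on (c) by the factor $\min\{T,n^{0.38}\}$, and on (d) whenever $T$ is of smaller order than $n$.

The result also puts a price on the variation of the Hessian, which is what separates groups (a) and (b). Suppose $\nabla^2f$ stays within a factor $\kappa$ of a known positive semidefinite matrix, however rapidly it oscillates. Then, up to logarithms, (P) costs one linear program and $\sqrt\kappa$ matrix–vector products (Theorem 2.2). The second term is dominated by the first as long as $\kappa\le n^{0.76}$. Theorem 2.3 treats Lipschitz monotone variational inequalities.

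The algorithm rests on the following observation. An optimal first-order method generates a rapidly moving sequence $z_k$ and returns weighted averages $x_k$ of it. Only the averages need to be nonnegative. We therefore let $z_k$ leave the orthant, attach a slack vector $s_k\approx 1/x_k$ to the averages, and use the *increment* $s_k-s_{k-1}$ in place of the multiplier of a projection. Theorem 3.1 shows that, after summation over $k$, these increments satisfy the inequality of a projection up to a controlled error. The inequality has a surplus, which bounds the length of the whole trajectory of $\log x$ by $O(\sqrt n\,\ell)$, independently of $T$. This is the usual bound for the central path of a single linear program, and the cost of maintaining the Newton system depends essentially on this length alone.

Several ingredients come from earlier work.

- The outer iteration is the optimistic averaging scheme of Cutkosky [7] and Joulani et al. [13]. For monotone operators it is the reflected scheme of Malitsky and Tam [22].
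- The centrality measure and the lazy updating of the inverse come from the robust interior point method [4, 6, 19]. We use the dyadic schedule described by Lee and Vempala [20].
- In continuous time, a force equal to the derivative of a gradient is known as Hessian-driven damping [1, 2].
- Barriers have long been used as proximal terms [3]. The work closest to Theorem 3.1 is that of De Marchi, Malitsky and Taylor [8], who accumulate symmetrized Bregman distances of a logarithmic barrier to analyze unaccelerated mirror descent.

Gatmiry and Mhammedi [9] also amortize the inversions of a barrier Hessian. They work in the harder online setting, and their number of inversions grows like $\sqrt T$. To our knowledge, the bound on the length of the trajectory of an optimal first-order method, and the resulting operation counts, are new.

Section 2 describes the algorithm and states the results. Section 3 analyzes the inner procedure, with no reference to $f$. Section 4 proves the main results, and Section 5 contains some remarks.

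We use the following notation. The vector of ones is $e$, and $X=\operatorname{diag}(x)$, with the same convention for $\bar x$ and $\tilde x$. Scalar functions act on vectors componentwise. The Euclidean, $\ell_1$ and $\ell_\infty$ norms are $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$. We write $u\equiv v$ if $u-v$ lies in the range of $A^{\mathrm T}$. In that case $u^{\mathrm T}h=v^{\mathrm T}h$ whenever $Ah=0$. An *operation* is an exact arithmetic operation, comparison, square root, logarithm or exponential of real numbers. The work done by the oracle is not included. All constants in $O(\cdot)$ are absolute.

## 2. Description of the problem and the algorithm

Let $\mathcal F=\{x\in\mathbb R^n\mid Ax=b,\ x\ge0\}$, where $A$ is $m\times n$.

**Assumption 2.1.** (a) $\operatorname{rank}(A)=m<n$.

(b) We are given a point $\bar x\in\mathcal F$ with $\bar x>0$, and a number $U\ge2$ such that $x\le U\bar x$ for all $x\in\mathcal F$.

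Smoothness is measured by a given symmetric positive semidefinite matrix $G$, for example $G=I$. Put
$$\|h\|=(h^{\mathrm T}Gh)^{1/2},\qquad \|g\|_*=\sup\{g^{\mathrm T}h\mid \|h\|\le1\}.$$
Then $g^{\mathrm T}h\le\|g\|_*\|h\|$ whenever $\|g\|_*$ is finite.

**Assumption 2.2.** (a) The function $f:\mathbb R^n\to\mathbb R$ is convex, and an oracle returns a subgradient $g(x)$. For known $L,M\ge0$ and all $x,y\in\mathbb R^n$,
$$f(y)\le f(x)+g(x)^{\mathrm T}(y-x)+\tfrac L2\|y-x\|^2+M\|y-x\|.\tag{2.1}$$

(b) We are given $R>0$ such that $\|x^*-\bar x\|\le R$ for some optimal solution $x^*$.

Condition (2.1) covers functions with an $L$-Lipschitz gradient, $(M/2)$-Lipschitz functions, and their sums. We write $f^*=f(x^*)$. Let $V$ be any known number such that
$$V\ge g(\bar x)^{\mathrm T}(x-x')+2LR^2+MR\quad\text{for all }x,x'\in\mathcal F.\tag{2.2}$$
One may always take $V=U|\bar Xg(\bar x)|_1+2LR^2+MR$.

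We first describe the inner procedure. Set
$$\lambda=100\log(8n),\qquad \eta=\frac1{100\lambda},\qquad \Phi(\delta)=\sum_{i=1}^n\cosh(\lambda\delta_i).$$
A pair $(x,s)$ is called *centered* if $Ax=b$, $x>0$, and $\delta=Xs-e$ satisfies $\Phi(\delta)\le4n$. In that case $\exp(\lambda|\delta_i|)\le8n$ for every $i$, so $|\delta|_\infty\le1/100$ and $s>0$.

Let the columns of $Z$ form a basis of the null space of $A$. For $\rho>0$ and $\tilde x>0$, define
$$P(\rho,\tilde x)=Z\,[Z^{\mathrm T}(\rho G+\tilde X^{-2})Z]^{-1}Z^{\mathrm T}.$$
This is the upper left block of the inverse of the matrix with block rows $(\rho G+\tilde X^{-2},\,A^{\mathrm T})$ and $(A,\,0)$.

**Procedure Move$(\rho,d)$.** The input is a centered pair $(x,s)$, a scalar $\rho>0$ and a vector $d\in\mathbb R^n$.

*Step 0.* Set $\tau=1$.

*Step 1.* With $\delta=Xs-e$, choose $\tilde x>0$ and $\tilde\delta$ such that
$$|\log\tilde x-\log x|_\infty\le\eta,\qquad|\tilde\delta-\delta|_\infty\le\eta.\tag{2.3}$$
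Let $P=P(\rho,\tilde x)$ and $c=-\sinh(\lambda\tilde\delta)/|\sinh(\lambda\tilde\delta)|$, with $c=0$ if $\tilde\delta=0$.

*Step 2.* Set $p=\tilde X^{-1}Pd$, $\alpha=\min\{\tau,\eta/|p|\}$ and $\sigma=\alpha|p|/4$. (If $p=0$, then $\alpha=\tau$.)

*Step 3.* Set
$$\Delta x=P(\alpha d+\sigma\tilde X^{-1}c),\qquad \Delta s=\sigma\tilde X^{-1}c-\tilde X^{-2}\Delta x.\tag{2.4}$$

*Step 4.* Replace $(x,s,\tau)$ by $(x+\Delta x,\,s+\Delta s,\,\tau-\alpha)$. If $\tau>0$, go to Step 1. Otherwise return $(x,s)$.

One pass through Steps 1–4 is called an *inner step*. By (2.4),
$$\tilde X^{-1}\Delta x+\tilde X\Delta s=\sigma c,\qquad A\Delta x=0,\qquad \rho G\Delta x-\Delta s\equiv\alpha d.\tag{2.5}$$
This is a scaled primal–dual Newton system, with $\rho G$ in place of the Hessian of $f$. The particular choice of $\tilde x$ and $\tilde\delta$ matters only for the operation count and is specified in Section 3.

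Given $\varepsilon>0$, define
$$\xi=\frac{\varepsilon}{20U(V+\varepsilon)},\qquad \ell=\log\frac1\xi,\qquad E=n\ell,\qquad \gamma=\frac E{R^2},\qquad \bar W=\frac{10E}\varepsilon .$$
Note that
$$\ell\ge3,\qquad \log U\le\ell,\qquad \bar W\xi V\le E/4.\tag{2.6}$$
The algorithm has one further parameter, $T\ge1$.

**Damped interior point algorithm (DIP algorithm).**

*Step 0.* Set $(x,s)=(\bar x,\bar X^{-1}e)$ and $t=1$. While $t>1/U$, apply Move$(\gamma,\,\frac t2\bar X^{-1}e)$ and halve $t$. Call the resulting pair $(x_0,s_0)$. Set $z_0=x_0$, $g_0=g(x_0)$, $r_0=0$, $W_0=\xi\bar W$ and $k=1$.

*Step 1.* Let $\theta_k$ be the largest number in $\{\frac12,\frac14,\frac18,\dots\}$ that does not exceed $(\bar W/W_{k-1})^{1/2}/T$. Set $W_k=W_{k-1}/(1-\theta_k)$ and $w_k=W_k-W_{k-1}=\theta_kW_k$.

*Step 2.* Obtain $(x_k,s_k)$ from $(x_{k-1},s_{k-1})$ by Move$(\gamma/\theta_k,\,d_k)$, where
$$d_k=\gamma G(z_{k-1}-x_{k-1})-w_kg_{k-1}-r_{k-1}.$$

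*Step 3.* Set $z_k=x_{k-1}+(x_k-x_{k-1})/\theta_k$, $g_k=g(x_k)$ and $r_k=w_k(g_k-g_{k-1})$.

*Step 4.* If $W_k\ge\bar W$, set $N=k$ and return $x_N$. Otherwise increase $k$ by one and go to Step 1.

Our main result is the following.

**Theorem 2.1.** *Let Assumptions 2.1 and 2.2 hold, and let*
$$T=1+13R\sqrt{L/\varepsilon}+800(MR/\varepsilon)^2.$$
*The DIP algorithm stops after $N\le6T+4\ell$ iterations at a point $x_N\in\mathcal F$ with $f(x_N)-f^*\le\varepsilon$. Each iteration calls the oracle once, at a strictly positive point of $\mathcal F$. The algorithm can be implemented with $O(n^{2.38}\ell+n^2T)$ operations.*

With restarts, the number of gradients is governed by the variation of the Hessian and not by its size.

**Theorem 2.2.** *Let Assumption 2.1 hold. Let $f\in C^2(\mathbb R^n)$ satisfy*
$$Q\preceq\nabla^2f(x)\preceq\kappa Q+\beta I\quad\text{for all }x\in\mathbb R^n,$$
*where $Q\succeq0$, $\kappa\ge1$ and $\beta\ge0$ are known. Let $D$ and $\Omega$ be known upper bounds on the Euclidean diameter of $\mathcal F$ and on $\max_{\mathcal F}f-\min_{\mathcal F}f$. For $0<\varepsilon\le\Omega$, put*
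$$\ell'=\log\frac{U(\kappa\Omega+\beta D^2)}\varepsilon,\qquad T'=\sqrt\kappa\,\ell'+D\sqrt{\beta/\varepsilon}.$$
*Then a point $x\in\mathcal F$ with $f(x)-f^*\le\varepsilon$ can be found with $O(T'+\ell'^2)$ gradient evaluations and $O(n^{2.38}\ell'^2+n^2T')$ operations.*

For variational inequalities, the number of oracle calls has the same order as in the extragradient method with exact projections [25], up to the additive term $\ell$.

**Theorem 2.3.** *Let Assumption 2.1 hold. Let $F:\mathbb R^n\to\mathbb R^n$ be monotone, with $\|F(x)-F(y)\|_*\le L\|x-y\|$ on $\mathbb R^n$, and let $R>0$ satisfy $\|x-\bar x\|\le R$ on $\mathcal F$. Run the DIP algorithm with $g_k=F(z_k)$ for $k\ge0$, with $T=1+40LR^2/\varepsilon$, and with $V$ as in (2.2) for $g=F$ and $M=0$. It stops after $N\le6T+4\ell$ iterations at a point $x_N\in\mathcal F$ such that*
$$F(v)^{\mathrm T}(x_N-v)\le\varepsilon\quad\text{for all }v\in\mathcal F.$$
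*It can be implemented with $O(n^{2.38}\ell+n^2T)$ operations.*

## 3. Analysis of the inner procedure

This section uses only Assumption 2.1. For an inner step, put $h=\tilde X^{-1}\Delta x$. The *length* $\Lambda$ of a move is the sum of $|h|$ over its inner steps. We also write $y=(\log x,\delta)\in\mathbb R^{2n}$.

**Lemma 3.1.** *An inner step takes a centered pair to a centered pair. Moreover,*

(a) $3\sigma\le|h|\le5\sigma\le5\eta/4$;

(b) $-\Delta s^{\mathrm T}\Delta x\ge\frac23|h|^2$;

(c) *the change in $y$ has Euclidean norm at most $2|h|$.*

**Proof.** Since $\rho G\succeq0$, we have $0\preceq\tilde X^{-1}P\tilde X^{-1}\preceq I$. Now $h=\alpha p+\sigma\tilde X^{-1}P\tilde X^{-1}c$, with $|\alpha p|=4\sigma\le\eta$ and $|c|\le1$. This gives (a). Part (b) follows from $-\Delta s^{\mathrm T}\Delta x=|h|^2-\sigma c^{\mathrm T}h$ and $\sigma\le|h|/3$.

Let $\nu_i=\tilde x_i/x_i$. Then $|\log\nu_i|\le\eta<10^{-4}$. The new value of $x_i$ is $x_i(1+\nu_ih_i)>0$, so $\log x$ changes by at most $1.01|h|$ in norm. The change in $\delta_i$ is
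$$\Delta\delta_i=s_i\Delta x_i+x_i\Delta s_i+\Delta x_i\Delta s_i=(1+\delta_i)\nu_ih_i+\frac{\sigma c_i-h_i}{\nu_i}+h_i(\sigma c_i-h_i).$$
We have $|(1+\delta_i)\nu_i-1/\nu_i|\le0.011$ and $|1/\nu_i-1|\le2\eta$. Hence
$$|\Delta\delta-\sigma c|\le0.055\,\sigma+2\eta\sigma+30\sigma^2\le\sigma/10.\tag{3.1}$$
In particular $|\Delta\delta|\le1.1\sigma\le0.37|h|$, which proves (c).

It remains to bound $\Phi$. We have $\lambda\sigma\le1/400$, and so $\lambda|\Delta\delta|_\infty\le0.003$. If $\Phi(\delta)\le3n$, then $\Phi(\delta+\Delta\delta)\le\exp(0.003)\,\Phi(\delta)\le4n$.

Suppose that $\Phi(\delta)>3n$, and put $v=\sinh(\lambda\delta)$, $\tilde v=\sinh(\lambda\tilde\delta)$ and $a=\cosh(\lambda\delta)$. Then $|a|>3\sqrt n$ and $|v|^2=|a|^2-n$, so $|a|\le1.07|v|$. By (2.3), $|\tilde v-v|\le0.0102|a|\le0.011|v|$. Therefore
$$v^{\mathrm T}c\le-|\tilde v|+|\tilde v-v|\le-0.97|v|.$$
Taylor's formula and (3.1) now give
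$$\Phi(\delta+\Delta\delta)-\Phi(\delta)\le\lambda v^{\mathrm T}\Delta\delta+\lambda^2|a|_\infty|\Delta\delta|^2\le\lambda\sigma|v|\,(-0.87+1.3\lambda\sigma)\le0.\qquad\square$$

The next lemma bounds the length of a move in terms of its endpoints. It is essential that the quadratic term $\rho G$ cancels from the bound.

**Lemma 3.2.** *Move$(\rho,d)$ terminates. If it takes $(x,s)$ to $(x^+,s^+)$ and has length $\Lambda$, then it makes at most $1+4\Lambda/(3\eta)$ inner steps, and*
$$\rho G(x^+-x)-(s^+-s)\equiv d,\tag{3.2}$$
$$\tfrac23\Lambda^2\le(s-s^+)^{\mathrm T}(x^+-x)\le d^{\mathrm T}(x^+-x).\tag{3.3}$$

**Proof.** All iterates lie in $\mathcal F$, so $|p|\le|\tilde Xd|\le2U|\bar Xd|$. Every inner step other than the last has $\alpha=\eta/|p|$. These values of $\alpha$ are bounded away from zero, so the procedure terminates. Each such step has $|h|\ge3\eta/4$, which gives the count.

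Index the inner steps by $j$, so that $\sum_j\alpha_j=1$. Summing the last relation of (2.5) gives (3.2). Now multiply that relation by $\Delta x_j/\alpha_j$, sum over $j$, and use (3.2):
$$\sum_j\frac{\rho\|\Delta x_j\|^2-\Delta s_j^{\mathrm T}\Delta x_j}{\alpha_j}=d^{\mathrm T}(x^+-x)=\rho\|x^+-x\|^2+(s-s^+)^{\mathrm T}(x^+-x).$$
The second equality gives the upper bound in (3.3). By the Cauchy–Schwarz inequality,
$$\sum_j\frac{\|\Delta x_j\|^2}{\alpha_j}\ge\|x^+-x\|^2,\qquad \sum_j\frac{|h_j|^2}{\alpha_j}\ge\Lambda^2 .$$
Together with Lemma 3.1(b), these give the lower bound. $\square$

The following inequality takes the place of the variational inequality that characterizes a projection. It does not depend on the parameters of the moves.

**Theorem 3.1.** *Let $(x_0,s_0),\dots,(x_N,s_N)$ be centered pairs, the $k$th obtained from its predecessor by a move of length $\Lambda_k$. Let $\theta_k\in(0,\frac12]$ and $z_k=x_{k-1}+(x_k-x_{k-1})/\theta_k$. Then, for every $u>0$,*
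$$\sum_{k=1}^N(s_{k-1}-s_k)^{\mathrm T}(z_k-u)\ \ge\ \sum_{k=1}^N\frac{\Lambda_k^2}{4\theta_k}-n\sum_{k=1}^N\theta_k-s_0^{\mathrm T}u-e^{\mathrm T}(\log x_0-\log u).$$

**Proof.** Split $z_k-u$ as $(z_k-x_k)+(x_k-u)$. Since $z_k-x_k=(1/\theta_k-1)(x_k-x_{k-1})$, relation (3.3) gives
$$(s_{k-1}-s_k)^{\mathrm T}(z_k-x_k)\ge\frac{\Lambda_k^2}{3\theta_k}.\tag{3.4}$$
Summation by parts gives
$$\sum_{k=1}^N(s_{k-1}-s_k)^{\mathrm T}(x_k-u)=\big[s_N^{\mathrm T}(u-x_N)+s_0^{\mathrm T}x_0\big]-s_0^{\mathrm T}u+\sum_{k=1}^Ns_{k-1}^{\mathrm T}(x_k-x_{k-1}).\tag{3.5}$$

Write $\delta_k=X_ks_k-e$. Lemma 3.1(c) implies $|\log x_k-\log x_{k-1}|\le2\Lambda_k$. Using $t-1\ge\log t$ and $|\delta_{k-1}|\le\sqrt n/100$, we obtain
$$\begin{aligned}s_{k-1}^{\mathrm T}(x_k-x_{k-1})&\ge(e+\delta_{k-1})^{\mathrm T}(\log x_k-\log x_{k-1})\\&\ge e^{\mathrm T}(\log x_k-\log x_{k-1})-\sqrt n\,\Lambda_k/50\\&\ge e^{\mathrm T}(\log x_k-\log x_{k-1})-\frac{\Lambda_k^2}{12\theta_k}-n\theta_k.\end{aligned}\tag{3.6}$$
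Applying $t\ge1+\log t$ to each term of $s_N^{\mathrm T}u$ gives
$$s_N^{\mathrm T}u\ge n+n\log0.99+e^{\mathrm T}(\log u-\log x_N).$$
Also $s_0^{\mathrm T}x_0-s_N^{\mathrm T}x_N\ge-0.02n$. So the bracket in (3.5) is at least $e^{\mathrm T}(\log u-\log x_N)$. Substitute this and (3.6) into (3.5), and add (3.4). $\square$

We turn to the cost of a sequence of moves, each starting where the previous one ended. The approximation $\tilde y=(\log\tilde x,\tilde\delta)$ is carried from one move to the next and is updated by the following rule. To *refresh* a component of $\tilde y$ is to set it equal to that component of $y$. Let $J=\lceil\frac12\log_2n\rceil$.

**Refresh rule.** Tick $0$ occurs at the start, with $\tilde y=y$. A new tick occurs after an inner step as soon as the Euclidean length travelled by $y$ since the previous tick is at least $\eta/2$. Let $y^{(i)}$ be the value of $y$ at tick $i$. The *level* of tick $i\ge1$ is the largest $j\le J$ such that $2^j$ divides $i$.

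- At a tick of level $J$, refresh all components.
- At any other tick $i$, and for each $j$ from $0$ up to its level, refresh the components in which $y^{(i)}$ and $y^{(i-2^j)}$ differ by more than $\eta/(4J)$.

**Lemma 3.3.** *Under this rule, (2.3) holds at every inner step. A tick of level $j$ refreshes $O(J^24^j)$ components.*

**Proof.** Let $i$ be the most recent tick, and suppose a given component was last refreshed at tick $i'\le i$. The interval $(i',i]$ contains no multiple of $2^J$. It is therefore a union of at most $2J$ disjoint intervals $(i''-2^j,i'']$ with $j<J$ and $2^j$ dividing $i''$. The component was not refreshed at any such $i''$, so it changed by at most $\eta/(4J)$ across each interval. Since tick $i$ it has changed by less than $\eta/2$. This proves (2.3).

By Lemma 3.1, $y$ travels at most $\eta/2+5\eta/2=3\eta$ between consecutive ticks. Hence $|y^{(i)}-y^{(i-2^j)}|\le3\eta\,2^j$, and at most $144J^24^j$ components of this difference exceed $\eta/(4J)$ in absolute value. Summing over $j$ proves the second claim for levels below $J$. For level $J$ it follows from $2n\le2\cdot4^J$. $\square$

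We need the following published facts. Let $\omega(a)$ be the exponent of multiplying an $n\times n^a$ matrix by an $n^a\times n$ matrix. Then $\omega(0.3)=2$ [16], $\omega(1)<2.373$ [17], and $\omega$ is convex [21]. Hence $\omega(a)\le15/8+a/2-0.002$ on $[0.3,1]$. Rounding $a$ up to a multiple of $0.001$, we see that
$$\text{an }n\times r\text{ by }r\times n\text{ product takes }O(n^{15/8}r^{1/2})\text{ operations, for }n^{0.3}\le r\le n.\tag{3.7}$$
Inversion has the same exponent as multiplication [5]. So nonsingular matrices of order $r$ can be inverted in $O(r^{19/8})$ operations.

**Theorem 3.2.** *Consider $K$ consecutive moves of total length $\Lambda$, during which $\rho$ changes at most $K'$ times. They can be carried out, each without knowledge of the later ones, in*
$$O\big(n^{19/8}(1+K')+n^2K+n^{15/8}(\log n)^3\Lambda\big)$$
*operations.*

**Proof.** There are at most $K+4\Lambda/(3\eta)$ inner steps and at most $4\Lambda/\eta$ ticks, and $1/\eta=O(\log n)$. The refresh rule costs $O(n)$ operations per inner step and $O(nJ)$ per tick.

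Let $q=\tilde X^{-1}\sinh(\lambda\tilde\delta)$. Apart from $O(n)$ operations, an inner step needs only the vectors $Pd$ and $Pq$.

Let $J_0=\lceil0.3\log_2n\rceil\le J$. A *checkpoint* occurs at the start, whenever $\rho$ changes, and after each tick of level at least $J_0$. Let $\hat x$ and $\hat q$ be the values of $\tilde x$ and $q$ at the latest checkpoint. We store $\hat P=P(\rho,\hat x)$, $\hat Pd$ and $\hat P\hat q$. At the start, and when $\rho$ changes, we compute them from scratch in $O(n^{19/8})$ operations. At the start of each move we compute $\hat Pd$ in $O(n^2)$ operations.

Let $S$ be the set of indices $i$ for which $\tilde x_i$ or $\tilde\delta_i$ has been refreshed since the latest checkpoint, and let $r$ be its size. Let $I_S$ consist of the corresponding columns of the identity matrix. Write $\tilde X^{-2}-\operatorname{diag}(\hat x)^{-2}=I_SCI_S^{\mathrm T}$ with $C$ diagonal. The Woodbury identity gives
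$$P=\hat P-\hat PI_S\,(I+CI_S^{\mathrm T}\hat PI_S)^{-1}\,CI_S^{\mathrm T}\hat P.\tag{3.8}$$
The matrix inverted here is nonsingular, because its determinant is the ratio of the determinants of two positive definite matrices. Since $q-\hat q$ is supported on $S$, formula (3.8) yields $Pd$ and $Pq$ in $O(n+nr+r^3)$ operations.

At an inner step, all ticks since the latest checkpoint have level below $J_0$. By Lemma 3.3,
$$r=O\Big(\sum_{j<J_0}2^{J_0-j}J^24^j\Big)=O(J^2n^{0.6}).$$
So an inner step costs $O(J^6n^{1.8})=O(n^{15/8})$ operations.

At a tick of level $j\ge J_0$, we have $r=O(J^24^j)$ and $r\le n$. We form the new $\hat P$ by (3.8) and recompute $\hat Pd$ and $\hat P\hat q$. By (3.7), padding with zeros if $r<n^{0.3}$, this takes $O(n^{15/8}J2^j)$ operations. At most a fraction $2^{-j}$ of the ticks have level $j$. Hence these checkpoints cost $O(n^{15/8}J^2\Lambda/\eta)$ operations in total. Adding the contributions proves the theorem. $\square$

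## 4. Proof of the main results

The first three lemmas apply in the settings of both Theorem 2.1 and Theorem 2.3. Sums over $k$ run from $1$ to $N$.

**Lemma 4.1.** *The DIP algorithm stops with $N\le6T+4\ell$, $\bar W\le W_N<2\bar W$ and $\sum_k\theta_k\le2\ell$. The sequence $\theta_k$ is nonincreasing and takes at most $1+\log_2T$ values. Moreover,*
$$w_k\le2(\bar WW_{k-1})^{1/2}/T\le2\bar W/T.\tag{4.1}$$

**Proof.** The numbers $W_{k-1}$ increase and are smaller than $\bar W$. Hence $\theta_k$ is nonincreasing and $\theta_k\ge1/(2T)$. This proves termination and the bound on the number of values.

From $\exp(\theta_k)\le W_k/W_{k-1}\le2$ we get $W_N<2\bar W$ and $\sum_k\theta_k\le\log(2/\xi)\le2\ell$. Relation (4.1) follows from $w_k\le2\theta_kW_{k-1}$.

Finally, the choice of $\theta_k$ gives $1\le2\theta_k+2T\theta_k(W_{k-1}/\bar W)^{1/2}$. Also
$$\theta_kW_{k-1}^{1/2}\le w_k/W_k^{1/2}\le2(W_k^{1/2}-W_{k-1}^{1/2}).$$
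Summing over $k$ gives $N\le4\ell+4\sqrt2\,T$. $\square$

**Lemma 4.2.** *Step 0 makes $\lceil\log_2U\rceil$ moves, each of length at most $3\sqrt n$. It ends with $\|x_0-\bar x\|\le R$ and*
$$s_0^{\mathrm T}u\le3n+\tfrac\gamma2\|u-\bar x\|^2-\tfrac\gamma2\|u-x_0\|^2\quad\text{for all }u\in\mathcal F.\tag{4.2}$$

**Proof.** The initial pair has $\delta=0$ and is therefore centered. By (3.2), each pass through the loop of Step 0 preserves the relation
$$s\equiv\gamma G(x-\bar x)+t\bar X^{-1}e.\tag{4.3}$$
Multiplying by $x-\bar x$, we get
$$\gamma\|x-\bar x\|^2+t\,e^{\mathrm T}\bar X^{-1}x=s^{\mathrm T}x-s^{\mathrm T}\bar x+tn\le3n.$$
Applied at the end of a move, this shows that $d^{\mathrm T}x^+\le3n$. Since $d^{\mathrm T}x\ge0$, relation (3.3) bounds the length of the move by $3\sqrt n$. It also shows that $\|x_0-\bar x\|^2\le3R^2/\ell\le R^2$.

For (4.2), multiply the final instance of (4.3) by $u-x_0$. Then use $s_0^{\mathrm T}x_0\le1.01n$, $t\,e^{\mathrm T}\bar X^{-1}u\le n$ and
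$$2(x_0-\bar x)^{\mathrm T}G(u-x_0)\le\|u-\bar x\|^2-\|u-x_0\|^2.\qquad\square$$

**Lemma 4.3.** *Let $v\in\mathcal F$ satisfy $\|v-\bar x\|\le R$, and let $u=(1-\xi)v+\xi\bar x$. Then*
$$\sum_kw_kg_k^{\mathrm T}(z_k-u)+\sum_k\frac{\Lambda_k^2}{4\theta_k}\le6E+\sum_k\Big(\frac{\|r_k\|_*^2}\gamma-\frac\gamma4\|z_k-z_{k-1}\|^2\Big).$$

**Proof.** We may assume that every $\|r_k\|_*$ is finite. Since $(x_k-x_{k-1})/\theta_k=z_k-x_{k-1}$, relation (3.2) for the move in iteration $k$ can be written as
$$w_kg_k+(s_{k-1}-s_k)\equiv\gamma G(z_{k-1}-z_k)+r_k-r_{k-1}.$$
Multiply by $z_k-u$, which lies in the null space of $A$, and sum over $k$. Since $r_0=0$ and $z_0=x_0$, the right side sums to
$$\tfrac\gamma2\|x_0-u\|^2+\Big[r_N^{\mathrm T}(z_N-u)-\tfrac\gamma2\|z_N-u\|^2\Big]-\sum_k\Big[r_{k-1}^{\mathrm T}(z_k-z_{k-1})+\tfrac\gamma2\|z_k-z_{k-1}\|^2\Big].$$
Apply $|r^{\mathrm T}h|\le\|r\|_*^2/\gamma+\gamma\|h\|^2/4$ in each bracket. This gives
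$$\sum_k(w_kg_k+s_{k-1}-s_k)^{\mathrm T}(z_k-u)\le\tfrac\gamma2\|x_0-u\|^2+\sum_k\Big(\frac{\|r_k\|_*^2}\gamma-\frac\gamma4\|z_k-z_{k-1}\|^2\Big).\tag{4.4}$$

We now bound the three error terms of Theorem 3.1.

- By Lemma 4.1, $n\sum_k\theta_k\le2E$.
- Since $x_0\le U\bar x$ and $u\ge\xi\bar x$, we have $e^{\mathrm T}(\log x_0-\log u)\le2E$.
- By (4.2), $s_0^{\mathrm T}u\le\frac32E-\frac\gamma2\|u-x_0\|^2$.

Therefore
$$\sum_k(s_{k-1}-s_k)^{\mathrm T}(z_k-u)\ge\sum_k\frac{\Lambda_k^2}{4\theta_k}+\tfrac\gamma2\|x_0-u\|^2-6E.$$
Subtracting this from (4.4) proves the lemma. $\square$

The next estimate is a standard consequence of (2.1).

**Lemma 4.4.** *Under Assumption 2.2(a), let $B=f(y)-f(x)-g(x)^{\mathrm T}(y-x)$. Then $\|g(y)-g(x)\|_*^2\le2M^2+4LB$.*

**Proof.** For $\|h\|\le1$ and $t>0$, convexity and (2.1) give
$$f(x)+g(x)^{\mathrm T}(y-th-x)\le f(y-th)\le f(y)-t\,g(y)^{\mathrm T}h+\tfrac L2t^2+Mt.$$
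Thus $(g(y)-g(x))^{\mathrm T}h\le M+B/t+Lt/2$. Taking the infimum over $t$ gives $\|g(y)-g(x)\|_*\le M+\sqrt{2LB}$. $\square$

**Proof of Theorem 2.1.** The iteration count is Lemma 4.1. By Lemma 3.1, every $x_k$ is a strictly positive point of $\mathcal F$.

Let $u=(1-\xi)x^*+\xi\bar x$ and $B_k=f(x_{k-1})-f(x_k)-g_k^{\mathrm T}(x_{k-1}-x_k)\ge0$. Since $w_k(z_k-x_k)=W_{k-1}(x_k-x_{k-1})$, convexity gives
$$w_kg_k^{\mathrm T}(z_k-u)\ge w_k\big(f(x_k)-f(u)\big)+W_{k-1}\big(f(x_k)-f(x_{k-1})+B_k\big).$$
Summing over $k$,
$$\sum_kw_kg_k^{\mathrm T}(z_k-u)\ge W_N\big(f(x_N)-f(u)\big)-W_0\big(f(x_0)-f(u)\big)+\sum_kW_{k-1}B_k.\tag{4.5}$$

We have $\bar W/\gamma=10R^2/\varepsilon$. By (4.1) and the choice of $T$,
$$\frac{4Lw_k^2}\gamma\le\frac{160LR^2}{\varepsilon T^2}\,W_{k-1}\le W_{k-1},\qquad \frac{2M^2}\gamma\sum_kw_k^2\le\frac{8M^2\bar W^2}{\gamma T}=\frac{800M^2R^2}{\varepsilon^2T}\,E\le E.$$
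Lemma 4.4 then gives
$$\sum_k\frac{\|r_k\|_*^2}\gamma\le E+\sum_kW_{k-1}B_k.\tag{4.6}$$

By convexity, $f^*\ge f(\bar x)+g(\bar x)^{\mathrm T}(x^*-\bar x)$. Together with (2.1), (2.2) and $\|x_0-\bar x\|\le R$, this yields $f(\bar x)-f^*\le V$ and $f(x_0)-f^*\le V$. Hence, by (2.6),
$$W_0\big(f(x_0)-f(u)\big)\le E/4,\qquad W_N\big(f(u)-f^*\big)\le2\bar W\xi V\le E/2.$$
Combining these bounds with (4.5), (4.6) and Lemma 4.3, we obtain
$$W_N\big(f(x_N)-f^*\big)+\sum_k\frac{\Lambda_k^2}{4\theta_k}\le8E.\tag{4.7}$$

Both terms on the left are nonnegative. The first gives $f(x_N)-f^*\le8E/\bar W<\varepsilon$. The second gives
$$\sum_k\Lambda_k\le\Big(\sum_k\frac{\Lambda_k^2}{\theta_k}\Big)^{1/2}\Big(\sum_k\theta_k\Big)^{1/2}\le8\sqrt n\,\ell.\tag{4.8}$$

Including Step 0, the algorithm thus makes $O(T+\ell)$ moves of total length $O(\sqrt n\,\ell)$. Since $LR^2\le V$ and $MR\le V$, we have $\log T=O(\ell)$. By Lemma 4.1, $\rho$ therefore changes $O(\ell)$ times. By Theorem 3.2, the moves cost
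$$O\big(n^{19/8}(\log n)^3\ell+n^2(T+\ell)\big)=O(n^{2.38}\ell+n^2T)$$
operations. The remaining work is $O(n^2)$ per iteration. $\square$

**Proof of Theorem 2.2.** Take $G=\kappa Q+\beta I$, so that (2.1) holds with $L=1$ and $M=0$. Let $x^*$ be optimal. For $x\in\mathcal F$, optimality and $\nabla^2f\succeq Q$ give
$$(x-x^*)^{\mathrm T}Q(x-x^*)\le2\big(f(x)-f^*\big).\tag{4.9}$$
In particular $\|x-y\|^2\le8\kappa\Omega+\beta D^2$ for $x,y\in\mathcal F$. By convexity and (2.1), it follows that
$$\nabla f(y)^{\mathrm T}(x-x')\le2\Omega+\tfrac12\|x'-y\|^2\le6\kappa\Omega+\beta D^2\quad\text{for all }x,x',y\in\mathcal F.$$

Put $\Omega_j=2^{-j}\Omega$. We construct points $y_j\in\mathcal F$ with $f(y_j)-f^*\le\Omega_j$ and $y_j\ge2^{-j-1}\bar x$, starting from $y_0=\bar x$. While $\Omega_j>\varepsilon$, run the DIP algorithm from $y_j$ with accuracy $\Omega_j/4$ and with the parameters
$$U_j=2^{j+1}U,\qquad R_j^2=2\kappa\Omega_j+\beta D^2,\qquad V_j=10\kappa\Omega+3\beta D^2.$$
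The bounds above show that Assumptions 2.1 and 2.2 and relation (2.2) hold for this run. If $x$ is its output, set $y_{j+1}=(1-2^{-j-2})x+2^{-j-2}\bar x$. Then $y_{j+1}\ge2^{-j-2}\bar x$ and $f(y_{j+1})-f^*\le\Omega_j/4+\Omega_j/4=\Omega_{j+1}$.

There are $O(\ell')$ runs. Run $j$ has $\ell=O(\ell')$ and $T=O(\sqrt\kappa+D\sqrt{\beta/\Omega_j})$. These values of $T$ sum to $O(T')$, and Theorem 2.1 completes the proof. $\square$

**Proof of Theorem 2.3.** By (4.1) and the choice of $T$, we have $w_kL\le\gamma/2$. Hence $\|r_k\|_*\le\frac\gamma2\|z_k-z_{k-1}\|$, and the last sum in Lemma 4.3 is nonpositive.

Fix $v\in\mathcal F$ and let $u=(1-\xi)v+\xi\bar x$. Monotonicity gives $F(z_k)^{\mathrm T}(z_k-u)\ge F(u)^{\mathrm T}(z_k-u)$. Also $w_kz_k=W_kx_k-W_{k-1}x_{k-1}$. Lemma 4.3 therefore yields
$$W_NF(u)^{\mathrm T}(x_N-u)-W_0F(u)^{\mathrm T}(x_0-u)+\sum_k\frac{\Lambda_k^2}{4\theta_k}\le6E.$$
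By (2.2) and the Lipschitz condition, $|F(y)^{\mathrm T}(x-x')|\le V$ for all $x,x',y\in\mathcal F$. So the second term is at most $W_0V\le E/4$ in absolute value. Moreover,
$$\big|F(u)^{\mathrm T}(x_N-u)-F(v)^{\mathrm T}(x_N-v)\big|\le L\|u-v\|\,\|x_N-v\|+\xi\,|F(u)^{\mathrm T}(v-\bar x)|\le2\xi V.$$
Since $2\xi VW_N\le E$ by (2.6), we conclude that
$$W_NF(v)^{\mathrm T}(x_N-v)+\sum_k\frac{\Lambda_k^2}{4\theta_k}\le8E\quad\text{for all }v\in\mathcal F.$$
This proves the accuracy claim. Taking $v=x_N$ gives (4.8), and the operation count follows as in the proof of Theorem 2.1. $\square$

## 5. Remarks

(1) The additive form of the bound does not depend on fast matrix multiplication. By Lemmas 3.2 and 4.2 and relation (4.8), the algorithm solves $O(T+\sqrt n\,\ell\log n)$ linear systems of the form (2.5). By Lemma 3.3, it refreshes $O(n\ell\log^3n)$ components in all. Treating each refresh as a rank-one update of $P$, in the manner of [14], gives $O(n^3\ell\log^3n+n^2T)$ operations with classical linear algebra.

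(2) Boundedness of $\mathcal F$ can be replaced in Theorem 2.1 by a bound $x^*\le U_0\bar x$ on the optimal solution, where $U_0\ge1$. Add a variable $x_{n+1}\ge0$ and the constraint $e^{\mathrm T}\bar X^{-1}x+x_{n+1}=nU_0+1$, and extend $G$ by zeros. Assumption 2.1 then holds with $U=nU_0+1$.

(3) Our counts are for exact real arithmetic, and we have not studied the precision required. The dependence on $1/\varepsilon$ is polylogarithmic in Theorem 2.2 with $\beta=0$. In general it is that of the underlying first-order method, and cutting plane methods have the better bound once $T$ is much larger than $n$.

(4) Unlike the algorithms of [23], the DIP algorithm does not keep its iterates feasible for the Wolfe dual. It therefore says nothing about the question, raised there, of whether those algorithms drive the primal–dual potential function to $-\infty$.
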